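\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,enumerate,geometry}
\allowdisplaybreaks
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{rmrk}{Remark}
\newtheorem{algorithm}{Algorithm}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\bs}{\boldsymbol{s}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\be}{\boldsymbol{e}}
\newcommand{\bb}{\boldsymbol{\beta}}
\newcommand{\bo}{\boldsymbol{\omega}}
\newcommand{\bg}{\boldsymbol{\gamma}}
\newcommand{\bG}{\boldsymbol{\Gamma}}
\newcommand{\bQ}{\boldsymbol{Q}}
\newcommand{\bXi}{\boldsymbol{\Xi}}
\newcommand{\bpsi}{\boldsymbol{\psi}}

\begin{document}
\title[How many options replace monotonicity?]{How Many Options Replace Monotonicity? Menus in Endogenous Selection Models and Application to Surveys}
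\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study endogenous selection when the instrument is a randomly assigned menu of options and a unit responds if it finds one of them acceptable. Suppose that every unit accepts some option. If acceptance follows a linear index with random coefficients and the traits of the options fill an open convex set, which can be bounded, then menus of three options identify the law of the outcome in every dimension. The joint law of the outcome and the coefficients is otherwise unrestricted, and the traits need not be known. Two options are in general not enough. If the index is a smooth and strongly concave function of $k$ traits in a cube, and its condition number has a moment of order $k$, then $k+1$ options are enough and $k$ are not. For arbitrary sets of options, $m$ options are enough under a monotonicity of order $m$, which is that of Imbens and Angrist when $m=1$. With known traits and an overlap condition, the linear and concave models have bounded and exactly unbiased weights. For outcomes with finite variance these give root-$n$ confidence intervals for the Gini index.
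\end{abstract}
\maketitle

\section{Introduction}
Whether a household reports its wealth can depend on that wealth. The respondents to a survey are then not representative, even given covariates. The usual remedy is an instrument, that is, a variable which moves the response and not the outcome (see \cite{H,HV}). Its use generally rests on monotonicity (see \cite{IA,V}): a change of the instrument pushes all units in the same direction. This is hard to defend when the instrument is the interviewer, the time of the call, or the kind of incentive, because units rank these differently.

Gautier \cite{G}, following \cite{GH,GK}, replaces monotonicity by the selection equation $R=1\{A+\boldsymbol{B}^\top\boldsymbol{Z}>0\}$, where the coefficients are random and can depend on the outcome. He identifies the joint law of the outcome and the normalized coefficients under three kinds of restrictions. The coefficients have a density. The density is not positive at two opposite points, or some combination of the slopes has a known sign. Finally, the instruments have a large support, or certain unknown functions are quasi-analytic (see also \cite{GG}). The confidence intervals for the Gini index in \cite{G} treat the estimated law of the missing outcomes as known.

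We show that all three restrictions can be dropped if the instrument is a small \emph{menu}. A sampled unit is offered a few options, for example three combinations of a time slot and an incentive. It responds if it is willing to do so under at least one of them. The researcher only records the menu, the response, and the outcome of the respondents.

A simple case shows why this helps. Take the above index and the four options $00,10,01,11$ in $\{0,1\}^2$. Let $R(M)$ indicate response to the menu $M$. No unit can accept $10$ and $01$ while refusing $00$ and $11$. Hence
$$R(\{00,10,11\})+R(\{00,01,11\})-R(\{00,11\})=1$$
for every unit which accepts some option, whatever the signs of its slopes. Assigning the three menus at random gives weights which undo the selection exactly. The question is how large the menus must be in general. When every unit accepts some option, we obtain the following answers.

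\begin{enumerate}[(1)]
\item \emph{Linear index.} If the traits of the options fill an open convex subset of $\R^k$, three options identify the law of the outcome, for every $k$. With known traits, they also identify its joint law with the normalized coefficients on the units which accept some options and refuse others (Theorem \ref{tinv}). The traits, their number, and even the linearity of the index need not be known: every selection model which fits the same data has the same law of the outcome (Theorem \ref{tall}). Two options fail when the traits fill a simplex of dimension $k\ge2$ (Theorem \ref{ttwo}).
\item \emph{Arbitrary utilities.} If the options are lotteries over finitely many basic options and the units maximize expected utility, three options are enough with no further restriction on the utilities (Corollary \ref{clot}).
\item \emph{Concave index.} Let the index be a smooth and strongly concave function on $[0,1]^k$ whose condition number has a moment of order $k$. The unobservable can be infinite dimensional. The smallest size of menus which identifies the law of the outcome in this class is exactly $k+1$ (Theorems \ref{teuler} and \ref{tcayley}).
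\item \emph{Arbitrary sets of options.} Monotonicity is the first of a hierarchy of conditions, and $m$ options are enough under the $m$-th one (Theorem \ref{tmon}). The hierarchy contains every model whose acceptance sets have finite Vapnik--Chervonenkis (VC) dimension.
\end{enumerate}
Under an overlap condition and with known traits, (1) and (3) lead to weighting estimators which converge at the parametric rate and require no smoothing (Theorem \ref{tgini}).

These results have a price. They need menus to be assigned, which \cite{G} does not, and they assume that an option is judged independently of the others on the menu. Nothing can be learned about the outcome of a unit which refuses every option. Our lower bounds for (1) and (3) do not impose overlap, and we do not study efficiency.

Other ways to weaken monotonicity are developed in \cite{HP,LS,MTW}. The link between identification and weights whose average over the instrument is the same for all response types is studied in general in \cite{Goff,NPS}. Our task is to construct such weights, or to rule them out, for large families of types. Repeated calls have been used to correct nonresponse under a monotone selection equation in \cite{BCGL}, and under odds ratios that are stable across calls in \cite{A,MLS}. We assume neither. In choice theory, \cite{GP} identifies random expected utility from choices in all finite menus. For lotteries over three prizes, \cite{Lin} notes that menus of three are enough for this, and identifies random weighted utility from joint choices in three binary menus. These papers observe the chosen option and have no selected outcome. The earlier work behind our proofs is credited where it is used.

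Section \ref{sprel} gives the setup and Section \ref{smon} the hierarchy of monotonicity conditions. Sections \ref{src} and \ref{sconc} treat the linear and concave indices. Section \ref{ssurvey} is devoted to inference in surveys.

\section{Preliminaries}\label{sprel}
\subsection{Notations}
Vectors and matrices are in bold. We write $|I|$ for the cardinality of a set, $\|\cdot\|$ for the Euclidean norm, $\mathbb{S}^k$ for the unit sphere of $\R^{k+1}$, and $\be_0=(1,0,\dots,0)^\top$. For a finite signed measure $\nu$, $|\nu|$ is its variation and $\|\nu\|$ the mass of $|\nu|$. The letter $\phi$ stands for a bounded measurable function. Covariates are omitted, since one can condition on them throughout.

\subsection{Baseline setup}
Let $\cZ$ be the set of options. A unit has a real outcome $Y$ and, for each $z\in\cZ$, a binary variable $R(z)$ which equals 1 if it accepts $z$. Its acceptance set is $C=\{z:R(z)=1\}$. A \emph{selection model} is the family of finite dimensional laws of $(Y,(R(z))_{z\in\cZ})$. A menu is a nonempty finite subset of $\cZ$, and $\mathsf{M}$ is the assigned menu. We maintain
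\begin{align}
&R(M)=\max_{z\in M}R(z)\text{ is the response to the menu }M,\label{emax}\\
&\mathsf{M}\text{ is independent of }(Y,(R(z))_{z\in\cZ}).\label{eind}
\end{align}
Condition \eqref{emax} holds if the unit has a net utility $\pi(z,H)$ for each option and responds when the best option offered has a positive one. It also holds when options are proposed in turn to a unit whose answers do not depend on past or future offers. The dependence between $Y$ and $C$ is unrestricted.

The researcher observes $\mathsf{M}$, $R=R(\mathsf{M})$, and $Y$ if $R=1$. So the menu $M$ reveals
$$g_\phi(M)=\E[\phi(Y)R(M)].$$
Two models are \emph{$m$-equivalent} if they have the same $g_\phi(M)$ for all $\phi$ and all $|M|\le m$. They are \emph{equivalent} if this holds for all $m$. Menus of size $m$ identify a parameter in a class of models if any two $m$-equivalent models of the class give it the same value. As in \cite{G}, we treat $g_\phi$ as known at every point. For a continuous index with $\PP(\pi(z,H)=0)=0$ for all $z$, $g_\phi$ is continuous, and any design with full support on $\cZ^m$ determines it.

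We say that there are no never takers if
\begin{equation}\label{epos}
\text{there is a countable }\cZ_0\subseteq\cZ\text{ such that }\sup_{z\in\cZ_0}R(z)=1\text{ a.s.}
\end{equation}
For a continuous index on a subset of $\R^k$, this means that $C\ne\emptyset$ a.s. Under \eqref{epos}, $\E[\phi(Y)]$ is the limit of $g_\phi(M_j)$ along menus $M_j$ which increase to $\cZ_0$.

\subsection{Two elementary tools}
Let $p_\phi(I)=\E[\phi(Y)\prod_{z\in I}R(z)]$. For finite sets $J\subseteq I$, $I\neq\emptyset$, inclusion-exclusion gives
\begin{align}
\prod_{z\in I}R(z)&=\sum_{\emptyset\ne M\subseteq I}(-1)^{|M|-1}R(M),\qquad R(I)=\sum_{\emptyset\ne K\subseteq I}(-1)^{|K|-1}\prod_{z\in K}R(z),\label{eie}\\
1\{C\cap I=J\}&=\sum_{J\subseteq K\subseteq I}(-1)^{|K|-|J|}\prod_{z\in K}R(z).\label{epat}
\end{align}
Thus menus of size $m$ reveal $p_\phi(I)$ for $1\le|I|\le m$, and in particular the joint law of any $m$ of the variables $R(z)$. Also, a model which is equivalent to one that satisfies \eqref{epos} has the same law of $(Y,(R(z))_{z\in\cZ})$.

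All our negative results come from the next lemma. A type is a value of the unobservable which determines $C$.
\begin{lemma}\label{lswap}
Let $\mu_0$ and $\mu_1$ be finite nonnegative measures on types, with different total masses, such that $\int R(M)d\mu_0=\int R(M)d\mu_1$ for all $|M|\le m$. Then there are two $m$-equivalent models in which the law of the type is proportional to $\mu_0+\mu_1$, $Y$ is binary, and the values of $\E[Y]$ differ.
\end{lemma}
\begin{proof}
Take the law of the outcome and the type proportional to $\delta_0\otimes\mu_0+\delta_1\otimes\mu_1$ in the first model and to $\delta_1\otimes\mu_0+\delta_0\otimes\mu_1$ in the second.
\end{proof}

\section{Monotonicity of Higher Order}\label{smon}
In this section $\cZ$ is any set, for example a list of interviewers. We call $J\subseteq I$ a \emph{null pattern} of $I$ if $\PP(C\cap I=J)=0$. A model is \emph{monotone of order $m$} if
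\begin{equation}\label{emon}
\text{every set of }m+1\text{ options has a null pattern of odd cardinality.}
\end{equation}
For $m=1$ this says that, for any two options, there are no compliers or no defiers. This is the condition of \cite{IA}. The researcher does not need to know which patterns are null. We also use the stronger condition
\begin{equation}\label{emon2}
\text{every set of }m+1\text{ options has null patterns of both odd and even cardinality.}
\end{equation}

\begin{theorem}\label{tmon}
Two $m$-equivalent models are equivalent if (i) both satisfy \eqref{emon}, or (ii) the first satisfies \eqref{emon2} and the second is arbitrary. If $|\cZ|\ge m\ge2$, menus of size $m-1$ do not identify $\E[Y]$ under \eqref{epos} and \eqref{emon}.
\end{theorem}
\begin{proof}
Let $\Phi$ be a class of measurable functions with values in $[0,1]$ which contains 1 and is stable under $\phi\mapsto1-\phi$. Mark the second model with a tilde. Set $\Delta_\phi(I)=\tilde p_\phi(I)-p_\phi(I)$ and $\delta(I)=\sup_{\phi\in\Phi}|\Delta_\phi(I)|$. Fix a finite $I$ with $|I|>m$ and let $S=\sum_{\emptyset\ne K\subsetneq I}\delta(K)$. By \eqref{epat}, if $J\ne\emptyset$ or $\phi=1$,
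$$\Big|\E[\phi(\tilde Y)1\{\tilde C\cap I=J\}]-\E[\phi(Y)1\{C\cap I=J\}]-(-1)^{|I|-|J|}\Delta_\phi(I)\Big|\le S.$$
A null pattern of a subset of $I$ is a null pattern of $I$. Let $\epsilon=(-1)^{|I|-1}$. An odd null pattern of the first model gives $\epsilon\Delta_\phi(I)\ge-S$ for all $\phi\in\Phi$. In case (i), an odd null pattern of the second model gives $\epsilon\Delta_\phi(I)\le S$. In case (ii), an even null pattern of the first model gives $\epsilon\Delta_1(I)\le S$, hence $\epsilon\Delta_\phi(I)=\epsilon\Delta_1(I)-\epsilon\Delta_{1-\phi}(I)\le2S$. In both cases
\begin{equation}\label{estab}
\delta(I)\le2\sum_{\emptyset\ne K\subsetneq I}\delta(K)\quad\text{when }|I|>m.
\end{equation}
So far we have not used $m$-equivalence. It gives $\delta(I)=0$ for $|I|\le m$, and \eqref{estab} extends this to all $I$ by induction.

For the last claim, fix $I$ with $|I|=m$. Let $\mu_1$ and $\mu_0$ be the counting measures on the odd and on the nonempty even subsets of $I$, viewed as acceptance sets. Their masses are $2^{m-1}$ and $2^{m-1}-1$. If $|M|<m$, adding or removing a fixed element of $I\setminus M$ is a bijection between the odd and the even subsets which meet $M$. So Lemma \ref{lswap} applies. Condition \eqref{emon} holds because any $m+1$ options include one that is never accepted.
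\end{proof}

The use of parity to recover high order intersections is close to arguments on exact inclusion-exclusion in \cite{KLS}.

\begin{rmrk}\label{rvc}
If $C$ belongs to a class of VC dimension $v$, any $v+1$ options have a null pattern $J$. After adding an option $z$, both $J$ and $J\cup\{z\}$ are null. So \eqref{emon2} holds with $m=v+1$. For example, $v\le d$ if $R(z)=1\{\bpsi(z)^\top\boldsymbol{H}>0\}$ with $\bpsi:\cZ\to\R^d$ arbitrary and unknown (see \cite{D}). This covers interviewers with unobserved traits, and every index which is a polynomial of bounded degree in a finite dimensional unobservable.
\end{rmrk}

\section{A Random Coefficients Model for Acceptance}\label{src}
We now assume that
\begin{equation}\label{erc}
R(z)=1\{A+\boldsymbol{B}^\top\bpsi(z)>0\},\quad\text{where }\bpsi\text{ maps }\cZ\text{ onto an open convex }U\subseteq\R^k.
\end{equation}
The law of $(Y,A,\boldsymbol{B})$ is arbitrary. Remark \ref{rvc} gives identification with $k+2$ options. If the traits only took the $k+1$ values at the vertices of a simplex, the example in the proof of Theorem \ref{tmon} would show that $k$ options are too few. We show that the convexity of $U$ removes the dependence on $k$.

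\subsection{Inversion with Three Options}
In this subsection $\bpsi$ is known, so we take $\cZ=U$. A menu of size at most three is represented by a point of $U^3$, with repetitions. Let $\bG\in\mathbb{S}^k$ be the direction of $(A,\boldsymbol{B}^\top)^\top$, with $\bG=-\be_0$ if this vector is zero. The index of $\bg\in\mathbb{S}^k$ is the affine function $\bu\mapsto(1,\bu^\top)\bg$, and $R_{\bg}(\bu)$ indicates that it is positive.

A nonzero affine function which is nonnegative on $U$ is positive on $U$. So the sphere splits into the compact set $\mathcal{A}$ of always takers, the compact set $\mathcal{N}=-\mathcal{A}$ of never takers, and the open set $\mathcal{O}$ of switchers, whose index changes sign on $U$.

\begin{theorem}\label{tinv}
Let $F\in C^\infty(\mathbb{S}^k)$ be zero in a neighborhood of $\mathcal{N}$ and constant in a neighborhood of $\mathcal{A}$. There is a finite signed measure $\nu_F$ on menus of size at most three such that
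\begin{equation}\label{einv}
F(\bg)=\int R_{\bg}(M)d\nu_F(M)\quad\text{for all }\bg\in\mathbb{S}^k.
\end{equation}
Consequently, under \eqref{erc} with $\bpsi$ known, menus of size three identify the measure $\E[\phi(Y)1\{\bG\in\cdot\}]$ on $\mathcal{O}$ and the number $\E[\phi(Y)1\{\bG\in\mathcal{A}\}]$. Under \eqref{epos} they identify the law of $Y$.
\end{theorem}
\begin{proof}
\emph{Step 1: removing the always takers.} Take a probability density $\eta\in C_c^\infty(U)$ and let $F_0(\bg)=\int R_{\bg}(\bu)\eta(\bu)d\bu$. Because $\eta$ has compact support, $F_0=1$ near $\mathcal{A}$ and $F_0=0$ near $\mathcal{N}$. It is smooth wherever the slope is nonzero, so it is smooth on the sphere. It has the form \eqref{einv}. Subtracting a multiple of $F_0$, we can assume that $F\in C_c^\infty(\mathcal{O})$.

\emph{Step 2: local coordinates.} The index of a point $\bg^0\in\mathcal{O}$ is not constant and vanishes somewhere in $U$. Choose affine coordinates $\bu=(v,\bx)\in\R\times\R^{k-1}$ in which this index is a positive multiple of $v$ and $\{|v|\le1,\|\bx\|\le1\}\subset U$. For any $\bg$, let $c$ be the coefficient of $v$ in its index. When $c\ne0$, the index is
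$$c\,(v-\theta-\bb^\top\bx).$$
The pair $(\theta,\bb)$ is a smooth chart of $\{c>0\}$ which sends $\bg^0$ to 0. By a finite partition of unity, it is enough to treat $F=f(\theta,\bb)1\{c>0\}$, where $f$ is smooth and supported in $\{|\theta|\le1/4,\|\bb\|\le1/4\}$.

\emph{Step 3: one slope at a time.} Choose an odd integer $q\ge\max(3,k-1)$. View $\R^{k-1}$ as a subspace of $\R^q$, and extend $f$ to a smooth function on $\R\times\R^q$ supported in $\{|\theta|\le1/4,\|\bb\|\le1/2\}$. The Radon inversion formula in odd dimension (see \cite[Chapter II]{Nat}) reads
$$f(\theta,\bb)=\int_{\mathbb{S}^{q-1}}f_{\bo}(\theta,\bb^\top\bo)d\bo,\qquad f_{\bo}(\theta,t)=\frac{(-1)^{(q-1)/2}}{2(2\pi)^{q-1}}\,\partial_t^{q-1}\int_{\{\boldsymbol{b}^\top\bo=t\}}f(\theta,\boldsymbol{b})d\boldsymbol{b}.$$
This formula is local in $t$, so $f_{\bo}(\theta,t)=0$ for $|t|>1/2$. Let $\bx_{\bo}$ consist of the first $k-1$ coordinates of $\bo$, and let $\varphi_{\bo}(a,b)=f_{\bo}(a,b-a)$. Then $\|\bx_{\bo}\|\le1$, and $\varphi_{\bo}$ is smooth, jointly with $\bo$, and supported in $(-1,1)^2$. For $\bb\in\R^{k-1}$,
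\begin{equation}\label{eridge}
f(\theta,\bb)=\int_{\mathbb{S}^{q-1}}\varphi_{\bo}(\theta,\theta+\bb^\top\bx_{\bo})d\bo.
\end{equation}

\emph{Step 4: two options locate the hyperplane and the third orients it.} Consider
$$T_{\bo}(\bg)=\int_{[-1,1]^2}\partial_1\partial_2\varphi_{\bo}(v,v')\,R_{\bg}(v,\boldsymbol{0})\,R_{\bg}(v',\bx_{\bo})\,dv\,dv'.$$
If $c>0$, this integrates $\partial_1\partial_2\varphi_{\bo}$ over $\{v>\theta,\ v'>\theta+\bb^\top\bx_{\bo}\}$. If $c<0$, it integrates it over the opposite quadrant. In both cases $T_{\bo}(\bg)=\varphi_{\bo}(\theta,\theta+\bb^\top\bx_{\bo})$. If $c=0$, the indicators do not depend on $(v,v')$ and $T_{\bo}(\bg)=0$. By \eqref{eridge}, $\int T_{\bo}(\bg)d\bo=f(\theta,\bb)1\{c\ne0\}$. Where this is nonzero we have $|\theta|\le1/4$, so $R_{\bg}(1,\boldsymbol{0})=1\{c>0\}$. Therefore, for all $\bg$,
$$F(\bg)=\int_{\mathbb{S}^{q-1}}\int_{[-1,1]^2}\partial_1\partial_2\varphi_{\bo}(v,v')\,R_{\bg}(v,\boldsymbol{0})\,R_{\bg}(v',\bx_{\bo})\,R_{\bg}(1,\boldsymbol{0})\,dv\,dv'\,d\bo.$$
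Expanding the product by \eqref{eie} gives \eqref{einv}.

\emph{Step 5: identification.} By Fubini's theorem, $\E[\phi(Y)F(\bG)]=\int g_\phi\,d\nu_F$. The functions $F\in C_c^\infty(\mathcal{O})$ determine a finite signed measure on $\mathcal{O}$. Finally, for any $\bu\in U$,
$$\E[\phi(Y)1\{\bG\in\mathcal{A}\}]=g_\phi(\{\bu\})-\E[\phi(Y)R_{\bG}(\bu)1\{\bG\in\mathcal{O}\}].\qedhere$$
\end{proof}

The hemispherical transform used in \cite{G,GK} only recovers the odd part of the law of $\bG$. This is why opposite directions are excluded there. In Step 4, two options recover the even part on $\mathcal{O}$ and the third separates $\bg$ from $-\bg$. Segments and triangles play similar roles for even and odd valuations in \cite{Kl,Sch}.

\begin{rmrk}
Let $R$ be the take-up of a treatment, and let the integrable potential outcomes $Y_0,Y_1$ be independent of $\mathsf{M}$ jointly with $\bG$. If $F\in C_c^\infty(\mathcal{O})$, \eqref{einv} at $\bg=\be_0$ shows that $\nu_F$ has total mass zero. Hence
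$$\E[(Y_1-Y_0)F(\bG)]=\int\E[Y_0+R(M)(Y_1-Y_0)]\,d\nu_F(M),$$
and the integrand is the mean observed outcome under $M$. So the average effect given the coefficients, introduced in \cite{GH}, is identified on all switchers, defiers included.
\end{rmrk}

\subsection{Unknown Traits and Unrestricted Alternatives}
Vytlacil \cite{V} characterizes the index with one unobservable by a condition on pairs of instrument values. The index with random coefficients is characterized by a condition on triples, and menus of size three reveal whether it holds. For a model with $\cZ=U$, consider
\begin{align}
&\min(R(\bu'),R(\bu''))\le R(\bu)\le\max(R(\bu'),R(\bu''))\text{ a.s. whenever }\bu\in[\bu',\bu''],\label{ebet}\\
&\PP(R(\bu)=1,R(\bu')=0)\to0\text{ as }\bu'\to\bu,\text{ for all }\bu\in U.\label{eopen}
\end{align}

\begin{theorem}\label{tall}
(i) A model on an open convex set $U\subseteq\R^k$ satisfies \eqref{ebet}--\eqref{eopen} if and only if there is a random $\bG\in\mathbb{S}^k$ such that, for every $\bu\in U$, $R(\bu)=R_{\bG}(\bu)$ a.s.

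(ii) If a model satisfies \eqref{erc} for some $k$, $U$ and $\bpsi$, then every selection model which is $3$-equivalent to it is equivalent to it. If the first model also satisfies \eqref{epos}, they have the same law of $(Y,(R(z))_{z\in\cZ})$.
\end{theorem}
\begin{proof}
(i) The conditions are necessary because an open half-space is open, convex, and has a convex complement. Conversely, \eqref{ebet} and an induction on $|T|$ give, for every finite $T\subset U$ and every $\bu$ in its convex hull,
\begin{equation}\label{ehull}
\min_{\bu'\in T}R(\bu')\le R(\bu)\le\max_{\bu'\in T}R(\bu')\quad\text{a.s.}
\end{equation}
Let $D_1$ and $D_0$ be the accepted and refused points of $U\cap\mathbb{Q}^k$. Take two finite subsets $T,T'$ of $U\cap\mathbb{Q}^k$ whose convex hulls meet. Applying \eqref{ehull} at a common point shows that $\{T\subseteq D_1,T'\subseteq D_0\}$ has probability zero. There are countably many such pairs, so $D_1$ and $D_0$ a.s. have disjoint convex hulls. Hence some $\bG\in\mathbb{S}^k$ has a nonnegative index on $D_1$ and a nonpositive index on $D_0$. If one of the two sets is empty we can use $\pm\be_0$. The admissible vectors form a nonempty compact set defined by countably many measurable inequalities, so $\bG$ can be chosen measurably.

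Fix $\bu\in U$. Let $T_j\subset U\cap\mathbb{Q}^k$ be the $2^k$ corners of boxes which contain $\bu$ in their interior and shrink to $\bu$. Set $R_j=\min_{\bu'\in T_j}R(\bu')$. By \eqref{ehull}, $R_j\le R(\bu)$ a.s., and by \eqref{eopen}
$$\PP(R(\bu)=1,R_j=0)\le\sum_{\bu'\in T_j}\PP(R(\bu)=1,R(\bu')=0)\to0.$$
So $R_j\to R(\bu)$ in probability. If the index of $\bG$ is positive at $\bu$, it is eventually positive on $T_j$, and then $R_j=1$. Otherwise it is negative at some corner of every box, and $R_j=0$. Thus $R_j\to R_{\bG}(\bu)$ a.s., which proves (i).

(ii) Let $(\tilde Y,\tilde R)$ be $3$-equivalent to the first model. Any three of the variables $\tilde R(z)$ have the same joint law as in the first model. In particular, $\tilde R(z)=\tilde R(z')$ a.s. when $\bpsi(z)=\bpsi(z')$. So both models can be indexed by $U$. Conditions \eqref{ebet} and \eqref{eopen} involve at most three options, hence they hold for $\tilde R$. By (i), the second model satisfies \eqref{erc} with the same $\bpsi$. For a menu $M$ of any size, $R_{\bg}(M)$ is 1 on $\mathcal{A}$ and 0 on $\mathcal{N}$. So $g_\phi(M)$ is determined by the quantities identified in Theorem \ref{tinv}, and it is the same in both models.
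\end{proof}

Under the hypotheses of part (ii), including \eqref{epos}, the worst-case bounds which only use \eqref{emax} and \eqref{eind} therefore reduce to a point.

\subsection{Two Options Are Not Enough}
\begin{theorem}\label{ttwo}
Let $k\ge2$ and let $U$ be an open simplex. Under \eqref{epos} and \eqref{erc} with $\bpsi$ known, menus of size two do not identify $\E[Y]$.
\end{theorem}
\begin{proof}
Let $\lambda_0,\dots,\lambda_k$ be the barycentric coordinates on $U$. Let $\mu_0$ be the sum over $j$ of the laws of the acceptance sets $\{\lambda_j<\tau\}$, where $\tau$ is uniform on $(0,1)$. Let $\mu_1$ be the sum over $j$ of the laws of $\{\lambda_j>\tau\}$, plus a mass $k-1$ of always takers. None of these sets is empty. For the menu $M$ made of the points $\lambda$ and $\lambda'$, possibly equal,
$$\int R(M)d\mu_0=\sum_{j=0}^k\big(1-\min(\lambda_j,\lambda'_j)\big)=k-1+\sum_{j=0}^k\max(\lambda_j,\lambda'_j)=\int R(M)d\mu_1.$$
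The masses are $k+1$ and $2k$, so Lemma \ref{lswap} applies.
\end{proof}

The simplex matters because it makes \eqref{erc} a consequence of expected utility. Suppose that there are $k+1$ basic options, with net utilities $\pi_0,\dots,\pi_k$. Offer lotteries $\lambda$ with positive probabilities on them, to be drawn after the unit has agreed to respond. The unit accepts $\lambda$ if $\sum_j\lambda_j\pi_j>0$. Theorems \ref{tinv} and \ref{ttwo} give the following.

\begin{corollary}\label{clot}
Let the law of $(Y,\pi_0,\dots,\pi_k)$ be restricted only by $\max_j\pi_j>0$ a.s. Menus of three lotteries identify the law of $Y$, for every $k$. When $k\ge2$, menus of two lotteries do not.
\end{corollary}

\section{A Concave Index with Arbitrary Unobservables}\label{sconc}
Without lotteries, linearity is restrictive. It excludes a unit which only answers calls made near a preferred hour. In this section $\cZ=[0,1]^k$, the unobservable $H$ lives in an arbitrary space, and
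\begin{equation}\label{econc}
R(\bz)=1\{\pi(\bz,H)>0\},\quad\pi(\cdot,H)\text{ is concave and has an }L\text{-Lipschitz gradient},
\end{equation}
where $L$ is a finite random variable. We often omit $H$. Let $\bz^*$ be a maximizer of $\pi$ and $\pi^*=\pi(\bz^*)$, so that \eqref{epos} means $\pi^*>0$ a.s. We also consider the condition that, for a random $\kappa>0$,
\begin{equation}\label{estrong}
(\nabla\pi(\bz)-\nabla\pi(\bz'))^\top(\bz'-\bz)\ge\kappa\|\bz-\bz'\|^2\text{ for all }\bz,\bz',\quad\text{and}\quad\E[(L/\kappa)^k]<\infty.
\end{equation}
For $k\ge2$ these acceptance sets have infinite VC dimension, so Remark \ref{rvc} does not apply.

\subsection{Identification with $k+1$ Options}
Divide $\cZ$ into cubes of side $h=1/\ell$. Divide each cube into the $k!$ simplices whose vertices lie on a path of edges from its lowest to its highest corner. Let $\mathcal{T}_\ell$ be the set of nonempty faces of this triangulation, each viewed as a set of at most $k+1$ vertices. Define
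\begin{equation}\label{echi}
\chi_\ell=\sum_{I\in\mathcal{T}_\ell}(-1)^{|I|-1}\prod_{\bv\in I}R(\bv).
\end{equation}
This is the Euler characteristic of the complex of faces whose vertices are all accepted. Euler characteristics are used to shorten inclusion-exclusion formulas in \cite{NW}. In the plane, \cite{LR} expresses the mean Euler characteristic of a regular random set by its three-point probabilities. We need a version which holds in every dimension, at the boundary of $\cZ$, and for arbitrarily small acceptance sets.

\begin{theorem}\label{teuler}
Assume \eqref{econc}. Then $\chi_\ell=0$ if $\pi^*\le0$, and $\chi_\ell=1$ if $\pi^*>2k^{3/2}L/\ell$. If \eqref{estrong} also holds, then
\begin{equation}\label{eeuler}
\E[\phi(Y)1\{\pi^*>0\}]=\lim_{\ell\to\infty}\sum_{I\in\mathcal{T}_\ell}(-1)^{|I|-1}p_\phi(I).
\end{equation}
So menus of size $k+1$ identify the law of $Y$ under \eqref{epos}, \eqref{econc} and \eqref{estrong}.
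\end{theorem}
\begin{proof}
The case $\pi^*\le0$ is clear. Let $\pi_\ell$ be the piecewise affine interpolant of $\pi$ on the triangulation, and $C_\ell=\{\pi_\ell>0\}$. For a point of $C_\ell$, set to zero its barycentric coordinates on refused vertices and renormalize. Moving to this new point along a segment stays in $C_\ell$ and in the same simplex. This is a deformation retraction of $C_\ell$ onto the complex of accepted faces. So $\chi_\ell$ is the Euler characteristic of $C_\ell$. The same argument applies within any subcomplex.

A $k$-simplex $\sigma$ has diameter $\sqrt{k}h$ and has an edge parallel to each axis. By Taylor's formula and the mean value theorem, for $\bx\in\sigma$,
\begin{equation}\label{eint}
|\pi_\ell(\bx)-\pi(\bx)|\le kLh^2/2,\qquad\|\nabla\pi_{\ell}|_\sigma-\nabla\pi(\bx)\|\le kLh.
\end{equation}
Hence the slope $s_\sigma(\bx)=(\bz^*-\bx)^\top\nabla\pi_\ell|_\sigma$ of $\pi_\ell$ towards $\bz^*$ satisfies
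\begin{equation}\label{eslope}
s_\sigma(\bx)\ge(\bz^*-\bx)^\top\nabla\pi(\bx)-kLh\|\bz^*-\bx\|.
\end{equation}

Suppose that $\pi^*>2k^{3/2}Lh$. Then $\bz^*\in C_\ell$ by \eqref{eint}. By concavity, $(\bz^*-\bx)^\top\nabla\pi(\bx)\ge\pi^*-\pi(\bx)$. So, at any $\bx\in\sigma$ where $\pi_\ell(\bx)=0$,
$$s_\sigma(\bx)\ge\pi^*-kLh^2/2-k^{3/2}Lh>0.$$
On a segment from a point of $C_\ell$ to $\bz^*$, the function $\pi_\ell$ therefore cannot have a first zero, since it would be increasing just before it. Thus $C_\ell$ is star-shaped and $\chi_\ell=1$.

It follows that $\chi_\ell\to1\{\pi^*>0\}$, and it remains to dominate $\chi_\ell$. By optimality, $(\bz^*-\bx)^\top\nabla\pi(\bz^*)\ge0$ for $\bx\in\cZ$. With \eqref{estrong}, this gives $(\bz^*-\bx)^\top\nabla\pi(\bx)\ge\kappa\|\bz^*-\bx\|^2$. By \eqref{eslope}, $s_\sigma(\bx)\ge0$ whenever $\|\bz^*-\bx\|\ge r=kLh/\kappa$. Take a closed box $P$ with corners in $h\mathbb{Z}^k$ and sides at most $2r+2h$ which contains the ball of center $\bz^*$ and radius $r$. Move each point of $C_\ell\setminus P$ straight towards $\bz^*$ until it reaches $P$. The point stays in $\cZ$ and $\pi_\ell$ does not decrease. So $C_\ell$ deformation retracts onto $C_\ell\cap P$. Hence $|\chi_\ell|$ is at most the number of faces in $P\cap\cZ$. Because $L\ge\kappa$, this is at most $c_k(L/\kappa)^k$, where $c_k$ depends only on $k$. Dominated convergence gives \eqref{eeuler}.
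\end{proof}

\begin{rmrk}
If $C$ is only assumed to be convex and relatively open in $\cZ$, menus of size $2^k$ identify $\E[\phi(Y)1\{C\ne\emptyset\}]$. Indeed, let $P_j$ be the indicator of the projection of $C$ on its first $k-j$ coordinates. Then
$$P_{j+1}(\bx)=\lim_{\ell\to\infty}\Big(\sum_{i=0}^\ell P_j(\bx,\tfrac i\ell)-\sum_{i=1}^\ell P_j(\bx,\tfrac{i-1}\ell)P_j(\bx,\tfrac i\ell)\Big),$$
because the term in parentheses indicates that an interval contains a grid point. By bounded convergence and induction on $j$, the expectation of $\phi(Y)$ times a product of between 1 and $2^{k-j}$ values of $P_j$ is identified. The case $j=k$ is the claim. We do not know whether $k+1$ options are enough in this larger class.
\end{rmrk}

\subsection{Failure with $k$ Options}
In stereology, particles of unknown shape cannot be counted from a plane section (see \cite{St}). The obstruction below is similar: $k$ options lie in a hyperplane.

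\begin{theorem}\label{tcayley}
For every $k\ge1$, there are two $k$-equivalent models which satisfy \eqref{epos}, \eqref{econc} and \eqref{estrong} and have different values of $\E[Y]$. In both, the index is a quadratic polynomial whose coefficients have a bounded density with bounded support, and $L/\kappa\le3$.
\end{theorem}
\begin{proof}
Let $\bz_0$ be the center of $\cZ$ and $\bs(\bz)=(1,(\bz-\bz_0)^\top)^\top$. The type is a symmetric matrix of order $k+1$, and
$$\pi(\bz,\bQ)=-\bs(\bz)^\top\bQ\bs(\bz),\qquad\bQ=\begin{pmatrix}a&\boldsymbol{b}^\top\\\boldsymbol{b}&\boldsymbol{P}\end{pmatrix}.$$
Let $W$ be the open set where $|a|<1$, $\|\boldsymbol{b}\|<1/4$, and the eigenvalues of $\boldsymbol{P}$ lie in $(1/2,3/2)$. It contains $\bQ_0=\mathrm{diag}(0,1,\dots,1)$. On $W$ we can take $L=3$ and $\kappa=1$. The maximizer $\bz_0-\boldsymbol{P}^{-1}\boldsymbol{b}$ lies in $\cZ$, and $\pi^*=\boldsymbol{b}^\top\boldsymbol{P}^{-1}\boldsymbol{b}-a$. So $\bQ\in W$ is a never taker exactly when it belongs to the cone $\Omega$ of positive semidefinite matrices.

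Let $\mathcal{D}$ be the Cayley operator. It is the differential operator in $\bQ$ with constant real coefficients, homogeneous of order $k+1$, such that $\mathcal{D}e^{\mathrm{tr}(\bXi\bQ)}=\det(\bXi)e^{\mathrm{tr}(\bXi\bQ)}$ for symmetric $\bXi$. Take $\varphi\in C_c^\infty(W)$ with $\varphi\ge0$ and $\varphi(\bQ_0)>0$. Let $\mu$ be the signed measure with density $\mathcal{D}\varphi$. It has total mass zero.

We first show that $k$ options do not see $\mu$. Fix $\bz_1,\dots,\bz_k$ and real numbers $t_1,\dots,t_k$. The matrix $\bXi=\sum_jt_j\bs(\bz_j)\bs(\bz_j)^\top$ has rank at most $k$. Integrating by parts,
$$\int e^{-i\sum_jt_j\pi(\bz_j,\bQ)}d\mu(\bQ)=(-i)^{k+1}\det(\bXi)\int e^{i\,\mathrm{tr}(\bXi\bQ)}\varphi(\bQ)d\bQ=0.$$
So the image of $\mu$ by $\bQ\mapsto(\pi(\bz_j,\bQ))_{j\le k}$ is zero. In particular, $\int R(M)d\mu=0$ for $|M|\le k$.

We next show that $\mu(\Omega)\ne0$. The computation is classical in the theory of Riesz distributions (see \cite{Ga} and \cite[Chapter VII]{FK}). For positive definite $\bXi$, the change of variables $\bQ\mapsto\bXi^{1/2}\bQ\bXi^{1/2}$ gives
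$$\int_\Omega e^{-\mathrm{tr}(\bXi\bQ)}d\bQ=c\,\det(\bXi)^{-(k+2)/2},\qquad c>0.$$
So the distribution $\mathcal{D}1_\Omega$ has Laplace transform $c\det(\bXi)^{-k/2}$. Up to a positive constant, this equals the Gaussian integral $\int e^{-\mathrm{tr}(\bXi\boldsymbol{X}\boldsymbol{X}^\top)}d\boldsymbol{X}$ over $(k+1)\times k$ matrices $\boldsymbol{X}$. A tempered distribution supported in $\Omega$ is determined by its Laplace transform. Therefore, for some $c'>0$,
$$(-1)^{k+1}\mu(\Omega)=\langle\mathcal{D}1_\Omega,\varphi\rangle=c'\int\varphi(\boldsymbol{X}\boldsymbol{X}^\top)d\boldsymbol{X}.$$
The last integral is positive because $\bQ_0$ is of the form $\boldsymbol{X}\boldsymbol{X}^\top$.

Let $\mu_1$ and $\mu_0$ be the positive and negative parts of the restriction of $\mu$ to $W\setminus\Omega$. They give no mass to never takers, and their total masses differ by $-\mu(\Omega)\ne0$. Since $R(M)=0$ on $\Omega$, we have $\int R(M)d\mu_1=\int R(M)d\mu_0$ for $|M|\le k$. Lemma \ref{lswap} concludes.
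\end{proof}

\begin{rmrk}
The same two models remain indistinguishable if the options range over all of $\R^k$, and if respondents also report the value of their index at each option offered. With $k=1$, this shows that a large support does not rescue the design with a single option once the index has a random quadratic term.
\end{rmrk}

\section{Application to Missing Data in Surveys}\label{ssurvey}
We consider inference on the Gini index $G=\E|Y-Y'|/(2\E[Y])$, where $Y\ge0$ and $Y'$ is an independent copy of $Y$. We use one of two overlap conditions, in which $\delta\in(0,1]$ is known:
\begin{align}
&\eqref{erc}\text{ holds with }\bpsi\text{ known, and }\textstyle\int R_{\bG}(\bu)\eta(\bu)d\bu\ge\delta\text{ a.s. for a known density }\eta\text{ on }U;\label{eo1}\\
&\eqref{econc}\text{ holds, and }\pi^*>0\text{ and }\pi^*\ge\delta L\text{ a.s.}\label{eo2}
\end{align}
Condition \eqref{eo1} says that every unit accepts at least a fraction $\delta$ of the options. It allows the response rate to be far from one under every menu.

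\begin{algorithm}\label{algo}
\begin{enumerate}
\item Compute a finite signed measure $\nu$ on menus such that $\int R(M)d\nu(M)=1$ a.s.
\item For each of the $n$ sampled units, draw $\mathsf{M}_i$ independently from $|\nu|/\|\nu\|$ and offer it.
\item Form $\xi_i=\|\nu\|\,\frac{d\nu}{d|\nu|}(\mathsf{M}_i)\,R_i$. It is zero for nonrespondents and $\pm\|\nu\|$ for respondents.
\item Compute $\hat\mu=\sum_i\xi_iY_i/\sum_i\xi_i$, $\hat d(y)=\sum_i\xi_i|y-Y_i|/\sum_i\xi_i$, and
$$\hat G=\frac{\sum_i\xi_i\hat d(Y_i)}{2\sum_i\xi_iY_i},\qquad\hat\sigma^2=\frac1n\sum_i\xi_i^2\Big(\frac{\hat d(Y_i)-\hat G(\hat\mu+Y_i)}{\hat\mu}\Big)^2.$$
\end{enumerate}
\end{algorithm}

\begin{theorem}\label{tgini}
A measure $\nu$ as in step (1) exists under \eqref{eo1}, on menus of size at most three, and depends only on $(U,\eta,\delta)$. It exists under \eqref{eo2}, on menus of size at most $k+1$, and depends only on $(k,\delta)$. Given the outcomes and types of the units, the $\xi_i$ are independent with mean one.

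If moreover the units are i.i.d., $\E[Y]>0$ and $\E[Y^2]<\infty$, then $\sqrt n(\hat G-G)$ converges in law to $N(0,\sigma^2)$ and $\hat\sigma^2\to\sigma^2$ in probability, where
$$\sigma^2=\E[\xi^2\iota(Y)^2]\le\|\nu\|^2\,\E[\iota(Y)^2],\qquad\iota(y)=\frac{\E|y-Y|-G(\E[Y]+y)}{\E[Y]}.$$
\end{theorem}
\begin{proof}
The function $\bg\mapsto\int R_{\bg}(\bu)\eta(\bu)d\bu$ is continuous by dominated convergence. So the set where it is at least $\delta$ is compact. This set contains $\mathcal{A}$ and does not meet $\mathcal{N}$. Under \eqref{eo1}, apply Theorem \ref{tinv} to a smooth $F$ which equals 1 near this set and 0 near $\mathcal{N}$. Under \eqref{eo2}, take $\ell>2k^{3/2}/\delta$. Then $\chi_\ell=1$ a.s. by Theorem \ref{teuler}, and expanding \eqref{echi} by \eqref{eie} gives $\nu$. Given the outcomes and types, the menus are independent and the mean of $\xi_i$ is $\int R_i(M)d\nu(M)=1$.

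Let $d(y)=\E|y-Y|$ and $\Delta=\E[d(Y)]=2G\,\E[Y]$. The kernel $\xi_i\xi_j|Y_i-Y_j|$ is square integrable and vanishes for $i=j$. For $i\ne j$, its conditional mean given unit $i$ is $\xi_id(Y_i)$. By the projection theorem for $U$-statistics in \cite{Ho},
$$\frac1{n^2}\sum_{i,j}\xi_i\xi_j|Y_i-Y_j|=\Delta+\frac2n\sum_i(\xi_id(Y_i)-\Delta)+o_P(n^{-1/2}).$$
The estimator $\hat G$ is this quantity divided by twice the product of the sample means of $\xi_i$ and $\xi_iY_i$. The delta method gives $\hat G-G=n^{-1}\sum_i\xi_i\iota(Y_i)+o_P(n^{-1/2})$, and the summands are centered. This proves the limit law.

The functions $Y\mapsto|y-Y|/(1+y)$ depend continuously on $y$ in the compact set $[0,\infty]$ and are bounded by $1+Y$. The uniform law of large numbers gives $\sup_{y\ge0}|\hat d(y)-d(y)|/(1+y)\to0$ in probability. With $\E[Y^2]<\infty$, this yields the consistency of $\hat\sigma^2$.
\end{proof}

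When $\sigma>0$, the usual normal interval based on $\hat\sigma/\sqrt n$ is thus asymptotically valid. It accounts for sampling and for nonresponse, and no imputation law has to be estimated. The constant $\|\nu\|$ depends on the dimension and the overlap and can be large.

\begin{rmrk}
The weights also apply to a finite population. Let the sample $\mathcal{S}$ have positive inclusion probabilities $\rho_i$ and $\rho_{ij}$, and draw the menus independently of $\mathcal{S}$. Conditioning on $\mathcal{S}$ shows that
$$\sum_{i\in\mathcal{S}}\frac{\xi_iy_i}{\rho_i}\qquad\text{and}\qquad\sum_{i\ne j\in\mathcal{S}}\frac{\xi_i\xi_j|y_i-y_j|}{\rho_{ij}}$$
are exactly unbiased for the population sums $\sum_iy_i$ and $\sum_{i,j}|y_i-y_j|$ which define the Gini index.
\end{rmrk}

We finish with the case of finitely many options about which nothing is known. Suppose that the units are i.i.d. and that $Y$ lies in a known interval $[a,b]$ with $a>0$. Draw $\mathsf{M}_i$ uniformly among the $K$ menus of size at most $m$. For $\alpha\in(0,1)$, set
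$$\hat g_t(M)=\frac Kn\sum_i1\{\mathsf{M}_i=M,R_i=1,Y_i\le t\},\qquad\epsilon_n=K\sqrt{2\log(2/\alpha)/n}.$$
Let $\mathcal{G}_n$ be the set of Gini indices of all selection models on $\cZ$ with outcomes in $[a,b]$ such that $|g_{1\{\cdot\le t\}}(M)-\hat g_t(M)|\le\epsilon_n$ for all $t$ and all $|M|\le m$.

\begin{theorem}\label{tfree}
Whatever the selection model, there is an event of probability at least $1-\alpha$ on which $G\in\mathcal{G}_n$. If the model satisfies \eqref{epos} and \eqref{emon2}, then on this event $\mathcal{G}_n$ has diameter at most $c\,\epsilon_n$, where $c$ depends only on $|\cZ|$, $a$ and $b$.
\end{theorem}
\begin{proof}
An observation can be coded by a real number so that all events $\{\mathsf{M}=M,R=1,Y\le t\}$ are intervals. By the inequality in \cite{Ma}, the empirical distribution function of this number is uniformly within $\sqrt{\log(2/\alpha)/(2n)}$ of the true one with probability at least $1-\alpha$. On this event the true model satisfies the constraints which define $\mathcal{G}_n$.

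Take any other model which satisfies them. Let $\Phi$ consist of the indicators $1\{\cdot\le t\}$ and their complements, viewed as functions on $[a,b]$. For $\phi\in\Phi$ and $|M|\le m$, the two values of $g_\phi(M)$ differ by at most $4\epsilon_n$. By \eqref{eie} and \eqref{estab}, the two values of $g_\phi(\cZ)$ differ by at most $c_1\epsilon_n$, where $c_1$ depends only on $|\cZ|$. Taking $\phi=1$ shows that the other model has a fraction at most $c_1\epsilon_n$ of never takers. So the two distribution functions of the outcome differ by at most $2c_1\epsilon_n$. We conclude from $G=\int_0^bF_Y(1-F_Y)\big/\int_0^b(1-F_Y)$, where the denominator is at least $a$.
\end{proof}

The coverage of $\mathcal{G}_n$ relies only on \eqref{emax}, \eqref{eind} and the bounds on $Y$. By Remark \ref{rvc}, its diameter is of order $n^{-1/2}$ as soon as there are no never takers and the acceptance sets have VC dimension less than $m$.

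\end{document}
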